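\documentclass[draftclsnofoot,onecolumn,12pt]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,mathrsfs}
\usepackage{algorithm,algorithmic}
\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\EE{{\mathbb E}}
\def\dd{\,\mathrm{d}}
\def\ii{\mathrm{i}}
\def\cQ{{\mathcal Q}}
\def\cS{{\mathcal S}}
\def\cG{{\mathcal G}}
\def\HS{{\mathrm{HS}}}
\def\op{{\mathrm{op}}}
\def\rk{r_{\mathrm{kn}}}
\def\rb{r_{\mathrm{bl}}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\allowdisplaybreaks[4]

\begin{document}
\title{Time warping estimation from one recording:\\ minimax exponents with known and unknown spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stationary Gaussian signal undergoes a slowly varying time warping and amplitude modulation, and is recorded once, in white noise, during a time $T$. Its spectrum is bounded, lies in a fixed band away from zero, and has an $L^2$ modulus of continuity of exact order $h^s$, with $0<s\le1$. On the scale of the recording, the amplitude is Lipschitz and the derivative of the warping has H\"older regularity $\beta\ge1$. We determine, up to logarithmic factors, the minimax uniform error on this derivative, both for a known and for an unknown spectrum. For $s<1$, both rates are faster than the usual $T^{-\beta/(2\beta+1)}$. They differ by a power of $T$ exactly when $s<1$ and $\beta>\max\{1,(3-2s)/(4s)\}$. The rates are attained by an explicit alternating algorithm, which does not have to be given $s$ and $\beta$ if these lie in compact subsets of $(0,1)$ and $[1,\infty)$. Conversely, for $s<1$, not knowing the deformations costs at most logarithmic factors in $L^2$ estimation of the spectrum, provided that $s\ge1/2$ or $\beta\ge3$.
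\end{abstract}

\begin{IEEEkeywords}
Nonstationary signals, time warping, spectral estimation, minimax rates, alternating algorithms
\end{IEEEkeywords}

\section{Introduction}

An accelerating engine, or a moving source heard through the Doppler effect, can be regarded as a stationary sound played with a varying speed and a varying gain. Usually a single recording is available, and neither the speed nor the spectrum of the stationary sound is known. Each of them is needed to estimate the other. This raises two questions: how accurately can the speed be recovered, and how much accuracy is lost because the spectrum is unknown?

Clerc and Mallat~\cite{CM} proved the consistency of a wavelet estimator of the warping. Like the quadratic variation methods of~\cite{Perrin,AS}, it uses arbitrarily small scales, and so does not address signals confined to a frequency band. For such signals, Omer and Torr\'esani~\cite{OT} proposed to estimate warping and spectrum in turn. Meynard and Torr\'esani~\cite{MT} added amplitude modulation and obtained the JEFAS algorithm, which is the starting point of this paper. Its likelihood omits the correlations between wavelet coefficients at different times. Its precision is assessed by a Cram\'er-Rao bound computed for a known spectrum, and its convergence is examined numerically. Later work includes a synthesis approach~\cite{MT2} and a trained estimator~\cite{PM}. To our knowledge, the optimal accuracy in this model has not been determined, and no alternating method has been proved to attain it.

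Results on other models do not settle the matter. In regular locally stationary models~\cite{Dahlhaus,DG}, parameter curves are estimated at the rate of nonparametric regression, that is $T^{-\beta/(2\beta+1)}$ for regularity $\beta$. The shift of an unknown smooth symmetric signal can be estimated as well, to first order, as that of a known one~\cite{DGT}. A known irregular template allows faster rates~\cite{IK,AZ}. For independent samples from an unknown symmetric unimodal density, however, Compton and Valiant~\cite{CV} showed that the rate available for a known density can be out of reach.

We answer both questions, up to logarithmic factors, for the noisy model of~\cite{MT} with slowly varying deformations and a bounded bandpass spectrum. The answer depends on the regularity $\beta\ge1$ of the speed and on the exact $L^2$ regularity $s\in(0,1]$ of the spectrum. For example, take $\beta=2$. If $s=1$, the optimal error is $T^{-2/5}$ whether or not the spectrum is known. In the class $s=1/2$, which contains spectra with sharp band edges, it is $T^{-2/3}$ for a known spectrum and $T^{-3/5}$ for an unknown one. The gain over $T^{-2/5}$ comes from correlations at lags that grow with $T$.

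The upper bounds are obtained by alternating, as in~\cite{OT,MT}, between a stationarized second-order description and the warping. Here the lags being used are doubled from one pass to the next, and we prove that each pass halves the error bound until the optimal level is reached. The lower bound for an unknown spectrum rests on a formula for the Fisher information of a warping when the spectrum is drawn at random.

Section~\ref{se:not} fixes the notations and the parameter classes. Section~\ref{se:est} states the rates, describes the algorithm and its performances, and treats unknown regularities. All proofs are given in the appendices.

\section{Notations and background}
\label{se:not}

\subsection{Stationary signals and spectral regularity}
Let $X$ be a real, centered, stationary Gaussian process with spectrum $S$. Its covariance is $R=\check S$, where $\check F(v)=\int F(\nu)e^{2\ii\pi\nu v}\dd\nu$. Set
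\[
\omega(F,h)=\sup_{|y|\le h}\|F(\cdot+y)-F\|_2 .
\]
Fix $0<\nu_1<\nu_2$ and $\Lambda\ge2$. For $0<s\le1$, let $\cS_s$ be the set of even functions $S$ that vanish outside the band $\nu_1\le|\nu|\le\nu_2$ and satisfy
\begin{equation}
\label{eq:class}
0\le S\le\Lambda,\qquad \Lambda^{-1}h^s\le\omega(S,h)\le\Lambda h^s\quad(0<h\le1).
\end{equation}
For $\Lambda$ large enough, a nonzero Lipschitz spectrum in the band belongs to $\cS_1$. This covers the synthetic example of~\cite{MT}. A piecewise Lipschitz spectrum with a jump belongs to $\cS_{1/2}$, and a cusp $|\nu-\nu_0|^{s-1/2}$ gives the intermediate values. The classes with $s<1/2$ describe spectra with abundant fine structure.

\subsection{Amplitude modulation, time warping}
As in~\cite{MT}, let $\mathscr A_ax=ax$ and $\mathscr D_\gamma x=\sqrt{\gamma'}\,x\circ\gamma$. We call $\gamma'$ the \emph{speed} and write $b=a\sqrt{\gamma'}$. For $\beta\ge1$, put $d=\lceil\beta\rceil-1$. Let $\cG_\beta$ be the set of pairs $(a,\gamma)$ of functions on $[0,T]$ such that:
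\begin{itemize}
\item $a$ and $\gamma'$ take their values in $[\Lambda^{-1},\Lambda]$, and $u\mapsto a(Tu)$ is $\Lambda$-Lipschitz;
\item the first $d$ derivatives of $u\mapsto\gamma'(Tu)$, and the $(\beta-d)$-H\"older constant of its derivative of order $d$, are bounded by $\Lambda$;
\item $\gamma(0)=0$, $\gamma(T)=T$ and $\int_0^Tb^2=T$.
\end{itemize}
The last condition removes the affine ambiguity on $\gamma$ and the constant factor in $a$.

\subsection{Orders of magnitude}
The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $s,\beta,\Lambda,\nu_1,\nu_2$, and $T$ is always large. We write $x\doteq y$ if $(\log T)^{-C}\le x/y\le(\log T)^C$ for such a constant $C$. For possibly random quantities, $Z\prec z$, or $Z=O_\prec(z)$, means that for some $C$ and every $n$,
\[
\mathbb P\{|Z|>z(\log T)^C\}\le T^{-n}\quad\text{for all large }T,
\]
uniformly in the parameters. By the union bound, $T^{O(1)}$ such estimates hold simultaneously.

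\section{Joint estimation of time warping and spectrum}
\label{se:est}

\subsection{Model and optimal rates}
We observe one realization on $[0,T]$ of
\begin{equation}
\label{eq:model}
Y=\mathscr A_a\mathscr D_\gamma X+W,\qquad (a,\gamma)\in\cG_\beta,\quad S\in\cS_s,
\end{equation}
where $W$ is a standard Gaussian white noise independent of $X$. Define
\[
\rk=\min\left\{\frac{\beta}{2s\beta+1},\ \frac{(3-2s)\beta}{2\beta+3-2s}\right\},\qquad
r_*=\begin{cases}\dfrac{3\beta}{(2s+1)(2\beta+1)},& s\ge\frac14,\\[3mm]
\dfrac{(3-4s)\beta}{2\beta+2-4s},& s\le\frac14,\end{cases}
\]
and $\rb=\min\{\rk,r_*\}$. The subscripts stand for ``known'' and ``blind''.

\begin{theorem}
\label{th:main}
Let $0<s\le1$ and $\beta\ge1$, and let $\Lambda$ be large enough in terms of $s,\nu_1,\nu_2$. In model~\eqref{eq:model}, with infima taken over all estimators $\eta'$ of the speed, the following hold.

(a) \emph{Known spectrum.} For every $S\in\cS_s$,
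\[
\inf_{\eta'}\ \sup_{(a,\gamma)\in\cG_\beta}\EE\|\eta'-\gamma'\|_\infty\doteq T^{-\rk}.
\]

(b) \emph{Unknown spectrum.}
\[
\inf_{\eta'}\ \sup_{S\in\cS_s}\ \sup_{(a,\gamma)\in\cG_\beta}\EE\|\eta'-\gamma'\|_\infty\doteq T^{-\rb}.
\]
\end{theorem}

The upper bounds are proved in Appendices~\ref{ap:step} and~\ref{ap:upper}, and the lower bounds in Appendix~\ref{ap:lower}. Comparing the formulas gives
\[
\rb<\rk\quad\Longleftrightarrow\quad s<1\ \text{ and }\ \beta>\max\Big\{1,\frac{3-2s}{4s}\Big\}.
\]
Both exponents equal $\beta/(2\beta+1)$ when $s=1$, and exceed this value when $s<1$. Table~\ref{tab} lists some cases.

\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|c|c|}
\hline
 & $s=1$ & $s=3/4$ & $s=1/2$ & $s=1/4$\\
\hline\hline
$\beta=2$ & $2/5,\ 2/5$ & $1/2,\ 12/25$ & $2/3,\ 3/5$ & $10/13,\ 10/13$\\
\hline
$\beta\to\infty$ & $1/2,\ 1/2$ & $2/3,\ 3/5$ & $1,\ 3/4$ & $5/4,\ 1$\\
\hline
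\end{tabular}
\medskip
\caption{The exponents $\rk,\ \rb$.}
\label{tab}
\end{table}

\begin{remark}
The exponents can be read as follows. A speed error $\theta$ lasting for a time $H$ displaces the correlations at lag $\ell\le H$ by $\theta\ell$. Lags of order $\ell$ carry an energy $\ell^{-2s}$. As long as $\theta\ell\le1$, they provide an information of order $H\theta^2\ell^{2-2s}$. If $S$ is unknown, the correlations must themselves be learned, which is possible up to the lag
\[
L=T^{1/(2s+1)}.
\]
Beyond $L$ the information is multiplied by $(L/\ell)^{2s+1}$, so that it varies like $\ell^{1-4s}$. Hence for $s<1/4$, correlations too weak to be estimated are still worth using.
\end{remark}

\subsection{Estimation}
\subsubsection{Estimation procedure}
For $G\in L^2([0,T]^2)$, let $\cQ(G)$ be the double Wiener-It\^o integral of $G$ against $Y$. This is the quadratic form with kernel $G$, corrected for the mean contribution of the noise. For instance, $\cQ(f\otimes f)=\langle Y,f\rangle^2-\|f\|_2^2$.

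Let $r=\rb$ and $\theta=T^{-r}$. Cut $[0,T]$ into $N=\lceil T^{r/\beta}\rceil$ blocks of length $H=T/N$, so that $(H/T)^\beta\le\theta$. On a block $B$, let $\langle f\rangle_B$ denote the mean of $f$. Let $p_0=1,p_1,\dots,p_d$ be the Legendre polynomials, orthonormal for this mean, and let $\Pi$ be the orthogonal projection on their span.

The procedure maintains on each block a polynomial $P$ of degree at most $d$. It estimates $\lambda\gamma'$, for a factor $\lambda$ common to all the blocks being updated. Legendre coefficients are always rounded to multiples of $T^{-2}$. A polynomial that is undefined or leaves $[\nu_1/(4\Lambda),4\Lambda\nu_2]$ is replaced by the constant $\nu_1$. There are thus $T^{O(1)}$ possible values of $P$ on a block.

\medskip
\textit{(a) Initialization.} Let $\chi_0$ be even, smooth, compactly supported, and equal to $1$ on $|\nu|\le\Lambda\nu_2$. For $i=0,1$, let $f_i$ be the inverse Fourier transform of $\nu^{2i}\chi_0(\nu)$, and set
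\[
\mathsf m_i(p)=H^{-1}\cQ\big(1_{B\times B}\,p(t)f_i(t-t')\big).
\]
Let $Q$ be the polynomial of degree at most $d$ that solves the linear system below, and define $P$ from it:
\begin{equation}
\label{eq:init}
\mathsf m_0(p_jQ)=\mathsf m_1(p_j)\quad(0\le j\le d),\qquad P=\Pi\sqrt Q .
\end{equation}
This is a local polynomial relative of the barycenter baseline in~\cite{MT}.

\medskip
\textit{(b) Correlation estimation.} Fix a smooth even function $g$ supported in $[-1,1]$, with $\hat g\ge1/2$ on $|\nu|\le2\nu_2/\nu_1$. The weighted autocorrelation of the block, read with the current speed, is
\begin{equation}
\label{eq:A}
A_{B,p}(\tau)=H^{-1}\cQ\Big(1_{B\times B}\,p(t)\,g\big(\textstyle\int_{t'}^tP-\tau\big)\Big).
\end{equation}
Given a union $J$ of blocks, the \emph{template} $k$ is the average of $A_{B',1}$ over the blocks $B'\subset J$.

\medskip
\textit{(c) Deformation estimation.} Let $\Theta$ be the constant of Lemma~\ref{le:lags} in Appendix~\ref{ap:tools}. Fix a smooth function $0\le w_0\le1$, supported in $[1,\Theta]$ and equal to $1$ on $[2,\Theta/2]$. For a lag scale $\ell$, put $w=w_0(\cdot/\ell)$ and
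\[
\Omega(k,A)=\int w\,(kA'-k'A)\dd\tau,\qquad \Psi(k,A)=\int\tau w\,(k'A'-kA'')\dd\tau .
\]
The speed on $B$ is replaced by
\begin{equation}
\label{eq:update}
P^+=P-\langle P\rangle_B\sum_{j=0}^d\frac{\Omega(k,A_{B,p_j})}{\Psi(k,A_{B,1})}\,p_j .
\end{equation}
The Wronskian $\Omega$ measures the phase difference between two oscillating correlations. The unknown amplitudes cancel in the ratio.

\subsubsection{Algorithm}
Let $\Delta=(\log T)^{-D}$, where $D$ is a large constant. Put $\ell_{\max}=\min\{H,1/\theta,L\}$ if $s>1/4$, and $\ell_{\max}=\min\{H,1/\theta\}$ otherwise. Define
\[
\vartheta_n=2^{-n}\Delta^{-1}(H^{-1/2}+\theta),\qquad \ell_n=\min\{\Delta/\vartheta_n,\ \Delta^{2/s}\ell_{\max}\}.
\]
For $s<1$, let $n_*=O(\log T)$ be the first $n\ge0$ with $\vartheta_n<\Delta^{-2/s}\theta$. For $s=1$, let $n_*=0$.

\begin{algorithm}
\caption{Alternating estimation with increasing lags}
\label{alg}
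\begin{algorithmic}
\STATE Initialize every block by~\eqref{eq:init}.
\STATE Choose segments $J_0,\dots,J_{n_*-1}\subset[0,T/4]$, made of blocks, with lengths and successive gaps of order $T/\log T$.
\FOR{$n=0,\dots,n_*-1$}
\STATE Compute the template $k$ on $J_n$.
\STATE Apply~\eqref{eq:update}, with $\ell=\ell_n$, to the blocks of $J_{n+1},\dots,J_{n_*-1}$ and to those meeting $[T/3,T]$.
\ENDFOR
\STATE Start again, with segments in $[3T/4,T]$, to obtain a second speed on $[0,2T/3]$.
\STATE Rescale the second speed so that the two have the same integral on $[T/3,2T/3]$, and join them at $T/2$.
\STATE Divide by the mean over $[0,T]$. Call the result $\eta'$, and set $\eta(t)=\int_0^t\eta'$.
\end{algorithmic}
\end{algorithm}

Let $\lambda_0=(\int\nu^2S/\int S)^{1/2}\in[\nu_1,\nu_2]$. When $S$ is known, Algorithm~\ref{alg} is run with $r=\rk$, $\ell_{\max}=\min\{H,1/\theta\}$ and the fixed template $k=g*R(\cdot/\lambda_0)$.

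\begin{remark}
Estimating a nuisance parameter on separate data is a classical device~\cite{Bickel}, and successive refinement through longer lags is familiar in frequency estimation. In the present model, separate segments are not independent, and $R$ need not be integrable. The antisymmetry of $\Omega$ cancels the leading bias caused by this dependence.
\end{remark}

\subsection{Performances of the estimators and the algorithm}
The upper bounds come from the following contraction property. Write
\[
e_\ell=\ell^{-2s},\qquad \sigma(\ell)=\frac{1}{\ell e_\ell}\sqrt{\frac{e_\ell+\ell/T}{H}} .
\]

\begin{proposition}
\label{pr:step}
Consider model~\eqref{eq:model} with $s<1$. Fix $c>0$, and assume that $D$ is large enough and that
\begin{equation}
\label{eq:cond}
T^c\le\ell\le\Delta H,\quad H\le T^{1-c},\quad\vartheta\ell\le\Delta,\quad H^{-1}\lesssim\Delta^2e_\ell,\quad \ell^{2s}\lesssim\max\{\sqrt\ell,\,T/\ell\}.
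\end{equation}
Let $J\subset E$ be unions of blocks, with $|J|\asymp T/\log T$, and let $B$ be a block at distance $\gtrsim T/\log T$ from $E$. Suppose that the speeds on $J$ depend only on the restriction of $Y$ to $E$. Let $\lambda$ be a possibly random point of $(\lambda_0+T^{-2}\ZZ)\cap[\nu_1/2,2\nu_2]$. On the event where $|P-\lambda\gamma'|\le\vartheta$ on $J\cup B$,
\[
\sup_B|P^+-\lambda^+\gamma'|\prec\Delta\vartheta+\sigma(\ell)+(H/T)^\beta+T^{-2}.
\]
Here $\lambda^+\in\lambda_0+T^{-2}\ZZ$ does not depend on $B$, and $|\lambda^+-\lambda|\lesssim\vartheta$. The power of $\log T$ hidden in $\prec$ does not depend on $D$.
\end{proposition}

The spectrum is then estimated by a binned periodogram of the unwarped signal. Cut $[\nu_1,\nu_2]$ into $n_b=\lceil L\rceil$ equal bins, and let $\mathcal V$ be the corresponding space of even step functions. Define $S^\eta\in\mathcal V$ by
\begin{equation}
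\label{eq:per}
\langle S^\eta,f\rangle=T^{-1}\cQ\Big(\sqrt{\eta'(t)\eta'(t')}\,\check f\big(\eta(t)-\eta(t')\big)\Big),\qquad f\in\mathcal V,
\end{equation}
and let $\widehat S$ be $S^\eta$ clipped to $[0,\Lambda^3]$.

\begin{theorem}
\label{th:spec}
Under the assumptions of Theorem~\ref{th:main}, with $s<1$,
\[
\sup_{\cS_s\times\cG_\beta}\EE\|\widehat S-S\|_2\prec T^{-s\rb}+T^{-s/(2s+1)} .
\]
Every estimator has maximal risk at least $T^{-s/(2s+1)}(\log T)^{-C}$ over $\cS_s$, even if it is known that $a=1$ and $\gamma(t)=t$. The two bounds agree up to logarithmic factors when $\rb\ge1/(2s+1)$, which holds if $s\ge1/2$ or $\beta\ge3$.
\end{theorem}

\subsection{Extension: unknown regularities}
The value of $s$ can be read from a preliminary spectrum estimate, and $\beta$ can then be selected by Lepski's method~\cite{Lepski}.

\begin{theorem}
\label{th:adapt}
Let $0<s_0<s_1<1$ and $\beta_1\ge1$. There is an estimator $\eta'$, depending only on $s_0,s_1,\beta_1,\Lambda,\nu_1,\nu_2$, such that in model~\eqref{eq:model}, for all $s\in[s_0,s_1]$ and $\beta\in[1,\beta_1]$,
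\[
\sup_{\cS_s\times\cG_\beta}\EE\|\eta'-\gamma'\|_\infty\prec T^{-\rb}.
\]
\end{theorem}

\section{Conclusions}
For slowly deformed Gaussian signals in white noise, with spectra in the classes $\cS_s$, we have determined the optimal accuracy of time warping estimation up to logarithmic factors. Fine spectral structure improves this accuracy by a power of $T$, and an alternating algorithm obtains the improvement without knowing the spectrum. When the warping is smooth enough, part of the improvement is necessarily lost with the spectrum.

This loss is a worst-case statement over $\cS_s$, and it may disappear in a parametric family of spectra. We have not treated spectral lines, the exact logarithmic factors, or the optimal spectral rate when $\rb<1/(2s+1)$. The analysis concerns Algorithm~\ref{alg} and not JEFAS itself, and no numerical evaluation has been made.

\appendices

\section{Preliminary estimates}
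\label{ap:tools}

\subsection{Gaussian quadratic forms}
The covariance operator of $Y$ is $K=I+K^0$, where $K^0$ has kernel $b(t)b(t')R(\gamma(t)-\gamma(t'))$. Since $\mathscr D_\gamma$ is unitary, $0\le K^0\le\Lambda^3I$. We write $K_{BE}=1_BK1_E$. Let $I_n$ denote multiple integrals with respect to the white noise $\xi=K^{-1/2}Y$. If $M$ is the operator whose kernel is the symmetrization of $G$, then
\[
\cQ(G)=\tr(MK^0)+I_2(\mathsf M),\qquad \mathsf M=K^{1/2}MK^{1/2},\qquad \EE I_2(\mathsf M)^2=2\|\mathsf M\|_\HS^2 .
\]
We use four known facts.

(G1) A Gaussian polynomial $Z$ of degree at most $4$ satisfies $Z\prec(\EE Z^2)^{1/2}$, by hypercontractivity~\cite{Janson}.

(G2) $I_2(M)I_2(M')=I_4(M\otimes M')+4I_2(MM')+2\tr(MM')$, where kernels are symmetrized~\cite{Janson}.

(G3) For symmetric operators $M_\tau$ and $x\ge1$, the $L^x(\mathbb P)$ norm of $(\int I_2(M_\tau)^2\dd\tau)^{1/2}$ is at most a universal constant times
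\[
\Big(\int\|M_\tau\|_\HS^2\dd\tau\Big)^{1/2}+\sqrt x\sup_{\|f\|_2\le1}\Big\|\int f(\tau)M_\tau\dd\tau\Big\|_\HS+x\Big(\int\|M_\tau\|_\op^2\dd\tau\Big)^{1/2}.
\]
This is a weakened form of \cite[Corollary~12]{ALM} for $L^2$, extended to operators by finite-rank approximation. Its scalar version is the Hanson-Wright inequality.

(G4) If $K_0,K_1$ are covariances between $I$ and $CI$, the Kullback-Leibler divergence between the corresponding centered Gaussian laws is $\lesssim\|K_1-K_0\|_\HS^2$. This follows from $y-1-\log y\lesssim(y-1)^2$ for $y\ge1/C$.

\subsection{Correlation energy at large lags}
For $\lambda\in[\nu_1/2,2\nu_2]$, we may replace $(\gamma,R)$ by $(\lambda\gamma,R(\cdot/\lambda))$ and keep $b$. This leaves the law of $Y$ unchanged, preserves~\eqref{eq:class} up to constants, and gives a band on which $\hat g\ge1/2$. We call this \emph{using the unit $\lambda$}. Put $\rho=g*R$ and $R^*(\tau)=\int_{|v-\tau|\le2}|R(v)|\dd v$.

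\begin{lemma}
\label{le:lags}
(i) For $F\in L^2(\RR)$, $\ \omega(F,h)^2\asymp\int|\check F(v)|^2\min\{1,h^2v^2\}\dd v$.

(ii) Let $S\in\cS_s$. Each $f\in\{R,R',R^*,\rho,\rho',\rho''\}$ satisfies $\int f(v)^2\min\{1,v^2/\ell^2\}\dd v\lesssim e_\ell$ for $\ell\ge1$. If $s<1$, there is a constant $\Theta$ such that, in every unit $\lambda$ and for large $\ell$,
\[
\kappa:=\int\tau w\,(\rho'^2-\rho\rho'')\dd\tau\asymp\ell e_\ell .
\]

(iii) Let $S\in\cS_s$, $0<\theta\le1$ and $1\le H\le\infty$. If $1/2\le\phi'\le2$ and $|\phi(v)-v|\le\theta\min\{|v|,H\}$, then
\[
\|R\circ\phi-R\|_2^2\lesssim\theta^2\min\{H,1/\theta\}^{2-2s}.
\]
\end{lemma}

\begin{IEEEproof}
(i) By Plancherel's formula, $\|F(\cdot+y)-F\|_2^2=4\int|\check F|^2\sin^2(\pi yv)\dd v$. The upper bound is immediate. The lower bound follows by averaging over $y\in[0,h]$.

(ii) Multiplying $S$ by a smooth function gives a modulus $\lesssim\omega(S,h)+h$. With (i), this proves the upper bounds. For $R^*$, use the Cauchy-Schwarz inequality first.

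The multiplier $2\ii\pi\nu\hat g(\nu)$ does not vanish on the band, so the same remark applies to its inverse. For $s<1$ and small $h$, this gives $\int\rho'^2\min\{1,h^2v^2\}\gtrsim h^{2s}$. Take $h=1/(\sqrt\Theta\,\ell)$. By the upper bounds, the lags $|v|\le2\ell$ contribute $O(\Theta^{s-1}h^{2s})$ and the lags $|v|\ge\Theta\ell/2$ contribute $O(\Theta^{-s}h^{2s})$. Since $\rho'^2$ is even, a large $\Theta$ gives $\int w\rho'^2\asymp e_\ell$. Finally, $\kappa=2\int\tau w\rho'^2+\int(\tau w)'\rho\rho'$, and the last integral is $O(e_\ell)$.

(iii) With $\phi_u(v)=(1-u)v+u\phi(v)$,
\[
|R(\phi(v))-R(v)|^2\le\theta^2\min\{|v|,H\}^2\int_0^1R'(\phi_u(v))^2\dd u .
\]
If $H\le1/\theta$, integrate, change variables and apply (ii) with $\ell=H$. Otherwise, do so on $|v|\le1/\theta$ with $\ell=1/\theta$, and bound $R\circ\phi$ and $R$ separately by (ii) on the complement.
\end{IEEEproof}

\section{Proof of Proposition~\ref{pr:step}}
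\label{ap:step}
There are $T^{O(1)}$ values of $\lambda$, so we may fix one of them and use it as the unit. On a block where $\sup|P-\gamma'|>\vartheta$, replace $P$ by $\gamma'$. This changes nothing on the event considered. Write
\[
\varepsilon=P-\gamma',\qquad m=\vartheta\ell\le\Delta,\qquad e=e_\ell .
\]
Functions of $\tau$ are regarded as elements of $L^2([\ell,\Theta\ell])$. For a statistic $U$ depending on speeds, $\bar U$ denotes the expectation computed for deterministic speeds and then evaluated at the actual ones. We set $\tilde U=U-\bar U$.

\subsection{Mean values}
Let $c_B$ and $\gamma'_B$ be the values of $b^2/\gamma'$ and $\gamma'$ at the center of $B$. Let $c_J$ be the average of $c_{B'}$ over $B'\subset J$, and define $\zeta$ so that $c_J\zeta$ is the average of $c_{B'}\langle\varepsilon\rangle_{B'}/\gamma'_{B'}$. Then $c_B\asymp c_J\asymp1$ and $|\zeta|\lesssim\vartheta$.

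\begin{lemma}
\label{le:mean}
For $p\in\{p_0,\dots,p_d\}$,
\begin{align*}
\Omega(\bar k,\bar A_{B,p})&=c_Jc_B\kappa\big(\langle p\varepsilon\rangle_B/\gamma'_B-\zeta\langle p\rangle_B\big)+O(\Delta me+e/H),\\
\Psi(\bar k,\bar A_{B,1})&=c_Jc_B\kappa+O(\Delta\ell e).
\end{align*}
\end{lemma}

\begin{IEEEproof}
In the expectation of~\eqref{eq:A}, replace the variable $t'$ by $v=\gamma(t)-\gamma(t')$. Put $c(t,v)=b(t)b(t')/\gamma'(t')$ and $\delta(t,v)=\int_{t'}^t\varepsilon$. Then
\[
\bar A_{B,p}(\tau)=\int R(v)\,\frac1H\int_{\{t\in B:\,t'\in B\}}p(t)\,c(t,v)\,g(v+\delta(t,v)-\tau)\dd t\dd v .
\]
On the support of the integrand, $t-t'\asymp\ell$ and $\delta=O(m)$. Let $\alpha(v)$ and $\mu(v)$ be $H^{-1}\int pc\dd t$ and $H^{-1}\int pc\,\delta\dd t$, over the same set of $t$. For $v\asymp\ell$, their Lipschitz constants are $O(1/H)$ and $O(\vartheta)$. Expand $g$ to first order in $\delta$, and freeze $\alpha$ and $\mu$ at $v=\tau$. Doing the same with $g'$ and $g''$, we get
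\begin{equation}
\label{eq:exp}
\bar A_{B,p}^{(i)}=\alpha\rho^{(i)}-\mu\rho^{(i+1)}+O\big((m^2+\vartheta+1/H)R^*\big),\qquad i=0,1,2 .
\end{equation}
Note that $m^2+\vartheta\lesssim\Delta m$.

Since $\ell/H$ and $H/T$ are at most $\Delta$, we have $\alpha(\tau)=c_B\langle p\rangle_B+O(\Delta)$. By Fubini's theorem, $\mu(\tau)$ is the mean over $x\in B$ of $\varepsilon(x)\int_{\{t:\,t'\le x\le t\}}pc\dd t$. The inner integral is $O(\ell)$. It equals $p(x)c_B\tau/\gamma'_B+O(\Delta\ell)$ unless $x$ is within $O(\ell)$ of an end of $B$. Hence
\[
\mu(\tau)=c_B\tau\langle p\varepsilon\rangle_B/\gamma'_B+O(\Delta m).
\]
By averaging, $\bar k$ satisfies~\eqref{eq:exp} with coefficients $\alpha_J=c_J+O(\Delta)$ and $\mu_J=c_J\zeta\tau+O(\Delta m)$. Now
\[
(\alpha_J\rho-\mu_J\rho')(\alpha\rho'-\mu\rho'')-(\alpha_J\rho'-\mu_J\rho'')(\alpha\rho-\mu\rho')=(\alpha_J\mu-\mu_J\alpha)(\rho'^2-\rho\rho'').
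\]
Integrating against $w$ and using Lemma~\ref{le:lags}(ii) for the remainders gives the first formula. The second one needs only the leading terms in~\eqref{eq:exp}.
\end{IEEEproof}

\subsection{Fluctuations}
A \emph{statistic of size $m_1$} on a union $J'$ of blocks is a function $U(\tau)=|J'|^{-1}\cQ(G_\tau)$, where $G_\tau$ is deterministic, is supported in $\bigcup_{B'\subset J'}B'\times B'$, and satisfies
\[
|G_\tau(t,t')|\lesssim m_1\,1\{|\gamma(t)-\gamma(t')-\tau|\le2\}.
\]
For size $1$, direct integration and Schur's test give the following bounds on the mean and on the operators $M_\tau$ of $U(\tau)$:
\begin{equation}
\label{eq:size}
\|\bar U\|\lesssim\sqrt e,\quad\|M_\tau\|_\op\lesssim\frac1{|J'|},\quad\|M_\tau\|_\HS\lesssim\frac1{\sqrt{|J'|}},\quad\Big\|\int fM_\tau\dd\tau\Big\|_\HS\lesssim\frac{\|f\|}{\sqrt{|J'|}} .
\end{equation}
The same bounds hold for $\mathsf M_\tau$. In particular, $\langle f,\tilde U\rangle\prec\|f\|\,|J'|^{-1/2}$ for deterministic $f$. Lemma~\ref{le:lags}(ii) also gives
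\begin{equation}
\label{eq:cross}
\|K_{BE}\|_\HS^2\prec HT^{-2s},\qquad\text{where } T^{-2s}\le\Delta^2e .
\end{equation}

Let $U$ have size $1$ on $J'\subset E$, and let $V$ have size $1$ on $B$, with operators $M'_\tau$. Then
\begin{equation}
\label{eq:quartic}
\EE\langle\tilde U,\tilde V\rangle\prec T^{-2s},\qquad\operatorname{Var}\langle\tilde U,\tilde V\rangle\lesssim\frac{\ell}{|J'|H}.
\end{equation}
To see this, apply (G2). The mean is $2\int\tr(M_\tau K_{J'B}M'_\tau K_{BJ'})\dd\tau$, which is bounded by a constant times $\ell\|K_{BE}\|_\HS^2/(|J'|H)$. Expanding the first factor in an orthonormal basis and using the last two bounds of~\eqref{eq:size} gives $\|\int\mathsf M_\tau\otimes\mathsf M'_\tau\dd\tau\|_\HS^2\lesssim\ell/(|J'|H)$. Finally, $\|\int\mathsf M_\tau\mathsf M'_\tau\dd\tau\|_\HS^2\lesssim\ell^2/(|J'|^2H)$, and $\ell\le|J'|$.

The next lemma allows the kernels to depend on the data.

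\begin{lemma}
\label{le:bil}
For each block $B'\subset J$, let $U_{B'}$ be selected among $T^{O(1)}$ statistics of size $m_1$ on $B'$, by a rule depending only on $Y|_E$. Let $U$ be the average of the $U_{B'}$. Let $V$ be selected in any way among $T^{O(1)}$ statistics of size $m_2$ on $B$. Then
\[
\langle U,V\rangle-\langle\bar U,\bar V\rangle\prec\Delta m_1m_2e .
\]
\end{lemma}

\begin{IEEEproof}
We may take $m_1=m_2=1$ and, by the union bound, fix $V$. For each candidate, $\langle\bar U_{B'},\tilde V\rangle$ and $\langle\tilde U_{B'},\bar V\rangle$ are $O_\prec(\sqrt{e/H})=O_\prec(\Delta e)$. It remains to bound $\langle\tilde U,\tilde V\rangle$. The last condition in~\eqref{eq:cond} leaves two cases.

\emph{Case $\ell^{2s}\lesssim\sqrt\ell$.} By~\eqref{eq:quartic} with $J'=B'$ and (G1), all candidates satisfy
\[
\langle\tilde U_{B'},\tilde V\rangle\prec T^{-2s}+\sqrt\ell/H\lesssim\Delta^2e+e\ell/H\lesssim\Delta e .
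\]
Averaging over $B'$ gives the result.

\emph{Case $\ell/T\lesssim e$.} There are $\exp O\big((|J|/H)\log T\big)$ possible selections. Apply (G3) to each of them, with $x=(|J|/H)\log^2T$. Markov's inequality, the union bound and~\eqref{eq:size} give
\[
\|\tilde U\|\prec\sqrt{\ell/T}+H^{-1/2}+\sqrt\ell/H\lesssim\sqrt e .
\]
The restriction $Y|_E$ is a function of $\mathsf P\xi$, where $\mathsf P$ is the orthogonal projection $K^{1/2}1_EK_{EE}^{-1}1_EK^{1/2}$. Since $K_{EE}\ge I$ on $L^2(E)$,
\[
\|1_BK^{1/2}\mathsf P\|_\HS^2=\tr(K_{BE}K_{EE}^{-1}K_{EB})\prec HT^{-2s}.
\]
Therefore $\|\mathsf M'_\tau\mathsf P\|_\HS\prec H^{-1/2}T^{-s}$. Put $V_1(\tau)=I_2\big((I-\mathsf P)\mathsf M'_\tau(I-\mathsf P)\big)$. By (G3),
\[
\|\tilde V-V_1\|\prec\sqrt{\ell/H}\;T^{-s}\le\Delta\sqrt e .
\]
Moreover, $V_1$ is independent of $Y|_E$, which determines $\tilde U$. Conditioning on $Y|_E$ and using~\eqref{eq:size}, we get $\langle\tilde U,V_1\rangle\prec\|\tilde U\|H^{-1/2}$. Both contributions to $\langle\tilde U,\tilde V\rangle$ are thus $O_\prec(\Delta e)$.
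\end{IEEEproof}

Write $A=A_{B,p}$, and let $k^\circ,A^\circ$ be the statistics computed with the true speed $\gamma'$. For these a sharper bound is needed.

\begin{lemma}
\label{le:oracle}
$\ \Omega(k^\circ,A^\circ)-\Omega(\bar k^\circ,\bar A^\circ)\prec\sqrt{(e+\ell/T)/H}$.
\end{lemma}

\begin{IEEEproof}
The two terms that are linear in the fluctuations are $O_\prec(\sqrt{e/H})$. By~\eqref{eq:quartic} with $J'=J$, the quantity $\Omega(\tilde k^\circ,\tilde A^\circ)$ differs from its mean by $O_\prec(\sqrt{\ell/(TH)})$. Since $\ell/H^2\le1/H\lesssim\sqrt{e/H}$, it suffices to show that this mean is $O(\ell/H^2)$. By averaging, we may assume that $J$ is a single block $B'$.

The blocks are disjoint, so the noise does not contribute to covariances between their statistics. In each block, use the variables $x=(\gamma(t)+\gamma(t'))/2$ and $v=\gamma(t)-\gamma(t')$. Wick's formula expresses the mean as
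\[
H^{-2}\int h(v,v')\,\Gamma(x-x';v,v')\,F_{B'}(x,v)F_B(x',v')\dd x\dd x'\dd v\dd v',
\]
where
\begin{align*}
h(v,v')&=\int w(\tau)\big[g'(v-\tau)g(v'-\tau)-g(v-\tau)g'(v'-\tau)\big]\dd\tau,\\
\Gamma(y;v,v')&=R\big(y+\tfrac{v-v'}2\big)R\big(y-\tfrac{v-v'}2\big)+R\big(y+\tfrac{v+v'}2\big)R\big(y-\tfrac{v+v'}2\big).
\end{align*}
Here $F_B(x,v)=u_1(x+v/2)u_2(x-v/2)$, with $u_1\circ\gamma=1_Bpb/\gamma'$ and $u_2\circ\gamma=1_Bb/\gamma'$. The function $F_{B'}$ is defined in the same way with $p=1$.

The kernel $h$ is antisymmetric in $(v,v')$, while $\Gamma$ is symmetric. We may therefore replace the last product by
\[
\tfrac12\big[F_{B'}(x,v)F_B(x',v')-F_{B'}(x,v')F_B(x',v)\big].
\]
On the support of $h$ we have $|v-v'|\le2$. The functions $u_i$ have supremum and total variation $O(1)$, so $\int|F_B(x,v)-F_B(x,v')|\dd x\lesssim1$ there, and likewise for $B'$. Since $\int|\Gamma|\dd y\le2\|R\|_2^2$ and $\iint|h|\lesssim\ell$, the mean is $O(\ell/H^2)$.
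\end{IEEEproof}

\subsection{End of the proof}
For deterministic speeds, $k^\circ$, $k$ and $A$ have size $1$, while $k-k^\circ$ and $A-A^\circ$ have size $m$. Sizes are preserved by differentiation in $\tau$, and by multiplication by $w$ or $\tau w/\ell$. Decompose
\[
\Omega(k,A)=\Omega(k^\circ,A^\circ)+\Omega(k-k^\circ,A)+\Omega(k^\circ,A-A^\circ).
\]
Lemmas~\ref{le:bil} and~\ref{le:oracle} give
\[
\Omega(k,A)-\Omega(\bar k,\bar A)\prec\ell e\,\big(\sigma(\ell)+\Delta\vartheta\big),\qquad\Psi(k,A)-\Psi(\bar k,\bar A)\prec\Delta\ell e .
\]
None of the logarithmic exponents so far involves $D$. For large $D$, the denominator in~\eqref{eq:update} is thus $c_Jc_B\kappa(1+O_\prec(\Delta))\asymp\ell e$. Using Lemma~\ref{le:mean} and $1/(\ell H)\le\sigma(\ell)$, we obtain
\[
\sum_j\frac{\Omega(k,A_{B,p_j})}{\Psi(k,A_{B,1})}\,p_j=\frac{\Pi\varepsilon}{\gamma'_B}-\zeta+O_\prec\big(\Delta\vartheta+\sigma(\ell)\big).
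\]
On $B$, both $\langle P\rangle_B$ and $\gamma'$ equal $\gamma'_B+O(\Delta)$. Also $P-\Pi\varepsilon=\Pi\gamma'=\gamma'+O((H/T)^\beta)$. Hence $P^+=(1+\zeta)\gamma'$ up to the announced error. Returning to the original unit, we take for $\lambda^+$ the grid point nearest to $(1+\zeta)\lambda$. \hfill$\blacksquare$

\begin{remark}
\label{re:known}
For a known spectrum, $\lambda=\lambda_0$ and $k=\rho$. Lemma~\ref{le:mean} then holds with $c_J=1$ and $\zeta=0$. The fluctuations of $\Omega$ and $\Psi/\ell$ are $O_\prec(\sqrt{e/H})$, directly by~\eqref{eq:size} and the union bound. So Proposition~\ref{pr:step} holds with $\lambda^+=\lambda_0$, without the term $\ell/T$ in $\sigma(\ell)$, and without the last condition in~\eqref{eq:cond}.
\end{remark}

\section{Upper bounds}
\label{ap:upper}

\subsection{Upper bounds in Theorem~\ref{th:main}}
\emph{Initialization.} The $f_i$ are Schwartz functions, $R$ is Lipschitz, and $\gamma(t)-\gamma(t-v)=\gamma'(t)v+O(v^2/T)$. For polynomials $p$ of degree at most $2d$ that are $O(1)$ on $B$, it follows from (G1) that
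\[
\mathsf m_i(p)=\langle p\,b^2\gamma'^{2i}\rangle_B\int\nu^{2i}S\dd\nu+O(1/H)+O_\prec(H^{-1/2}).
\]
By~\eqref{eq:class}, $\int S\ge\|S\|_2^2/\Lambda\ge\omega(S,1)^2/(4\Lambda)\gtrsim1$. The matrix of the system~\eqref{eq:init} is therefore close to a uniformly positive definite one. The polynomial $\Pi(\lambda_0^2\gamma'^2)$ solves the system up to $O_\prec(H^{-1/2}+\theta)$. Hence $P-\lambda_0\gamma'\prec H^{-1/2}+\theta$ on all blocks. For large $D$, the initial error is at most $\vartheta_0$, outside an event whose probability decays faster than every power of $T$. If $s=1$, then $H^{-1/2}\asymp\theta$ and no pass is needed.

\emph{Choice of the largest lag.} Let $s<1$. We check that $\sigma(\ell_{\max})\lesssim\theta$, starting from
\[
\sigma(\ell)^2=\ell^{2s-2}/H+\ell^{4s-1}/(TH),\qquad H\asymp T^{1-r/\beta}.
\]
The first term is $O(\theta^2)$ at $\ell=1/\theta$ and at $\ell=H$, because $r\le\rk$. For a known spectrum there is no second term. For an unknown spectrum with $s>1/4$, the first term is also $O(\theta^2)$ at $\ell=L$, because $r\le r_*$, and it dominates the second term for $\ell\le L$. If $s\le1/4$, the second term is $O(\theta^2)$ at $\ell=H$, again because $r\le r_*$. It is $O(\theta^2)$ at $\ell=1/\theta$ because
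\[
\Big(1+4s+\frac1\beta\Big)r_*\le\frac{4\beta+3-4s}{2\beta+2-4s}\le2 .
\]

\emph{Iteration.} The function $\ell^{1-s}\sigma(\ell)$ is nondecreasing, and $\ell_n\le\Delta^{2/s}\ell_{\max}$. Therefore
\[
(He_{\ell_n})^{-1/2}\le\ell_n\sigma(\ell_n)\lesssim\Delta^2\ell_{\max}\theta\le\Delta^2 .
\]
This gives the fourth condition in~\eqref{eq:cond} for $(\ell_n,\vartheta_n)$. The other required conditions hold by construction. Considering the two possible values of $\ell_n$, the same inequality gives $\sigma(\ell_n)\lesssim\Delta\vartheta_n$ for $n<n_*$. Since $r<3/2$, we also have $\theta+T^{-2}\lesssim\Delta\vartheta_n$.

At pass $n$, the speeds on $J_n$ depend only on the data in $E=J_0\cup\dots\cup J_n$, and the updated blocks are at distance $\gtrsim T/\log T$ from $E$. Proposition~\ref{pr:step}, or Remark~\ref{re:known}, turns an error at most $\vartheta_n$ into an error $O_\prec(\Delta\vartheta_n)$. For large $D$ this is at most $\vartheta_{n+1}$. The factor $\lambda$ moves by $O(\vartheta_0)$ in total, so it stays in $[\nu_1/2,2\nu_2]$.

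By induction, each of the two runs returns a constant multiple of $\gamma'$ up to $O_\prec(\theta)$. Joining them and using $\gamma(T)=T$ gives $\|\eta'-\gamma'\|_\infty\prec\theta$. Since $\eta'$ is bounded, the bound also holds in expectation. \hfill$\blacksquare$

\subsection{Upper bound in Theorem~\ref{th:spec}}
\begin{lemma}
\label{le:spec}
Let $n_b\le T$ and $\theta\le T^{-c}$. Let $\eta$ be a random increasing bijection of $[0,T]$ with $\eta'\asymp1$, taking at most $\exp O(n_b\log T)$ values, and such that $\|\eta'-\gamma'\|_\infty\prec\theta$. The estimator~\eqref{eq:per} with $n_b$ bins, after clipping, satisfies
\[
\|\widehat S-S\|_2\prec\theta^s+n_b^{-s}+\sqrt{n_b/T}.
\]
\end{lemma}

\begin{IEEEproof}
For deterministic $\eta$, the mean of~\eqref{eq:per} is $\langle S_\eta,f\rangle$, where
\[
S_\eta(\nu)=T^{-1}\big\langle K^0\sqrt{\eta'}e^{2\ii\pi\nu\eta},\sqrt{\eta'}e^{2\ii\pi\nu\eta}\big\rangle\in[0,\Lambda^3].
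\]
Let $\phi=\gamma\circ\eta^{-1}$, extended by the identity, and $u=1_{[0,T]}\sqrt{\phi'}\,a\circ\eta^{-1}$. Then
\[
\check S_\eta(v)=T^{-1}\int u(x)u(x+v)\,R\big(\phi(x+v)-\phi(x)\big)\dd x .
\]
By Minkowski's inequality and Lemma~\ref{le:lags}(iii) with $H=\infty$, replacing the last factor by $R(v)$ costs $O_\prec(\theta^s)$ in $L^2$. Since $\int u^2=\int b^2=T$,
\[
T^{-1}\int u(x)u(x+v)\dd x=1+O_\prec\big(\theta+\min\{1,|v|/T\}\big).
\]
Thus $\|S_\eta-S\|_2\prec\theta^s+T^{-s}$. Projecting $S$ on $\mathcal V$ costs $O(n_b^{-s})$ by~\eqref{eq:class}. The projection $\bar S$ of $S_\eta$ on $\mathcal V$ therefore satisfies $\|\bar S-S\|_2\prec\theta^s+n_b^{-s}$.

The operator in~\eqref{eq:per} has Hilbert-Schmidt norm at most $\|f\|_2/\sqrt T$, and operator norm at most $\|f\|_\infty/T$. Apply the Hanson-Wright inequality to all values of $\eta$ and to a $T^{-2}$-net, in the uniform norm, of $\{f\in\mathcal V:\|f\|_\infty\le\Lambda^3\}$. There are $\exp O(n_b\log T)$ such pairs, so simultaneously
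\[
\langle S^\eta-\bar S,f\rangle\prec\|f\|_2\sqrt{n_b/T}+n_b/T .
\]
By linearity, the supremum of the left side over the whole ball is at most twice its maximum on the net. The bound therefore extends to the ball. Clipping is the projection on a convex set containing $\bar S$, so $\|\widehat S-\bar S\|_2^2\le\langle S^\eta-\bar S,\widehat S-\bar S\rangle$. Taking $f=\widehat S-\bar S$ gives $\|\widehat S-\bar S\|_2^2\prec n_b/T$.
\end{IEEEproof}

The output of Algorithm~\ref{alg} takes $\exp O(N\log T)$ values. Since $\rb/\beta\le1/(2s\beta+1)$, we have $N\lesssim L$. Lemma~\ref{le:spec} with $n_b=\lceil L\rceil$ proves the upper bound. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:adapt}}
The constants above can be chosen uniformly on the given ranges. Run only the initialization, with $\beta=1$ and $H\asymp T^{2/3}$, and normalize the mean of the speed. Its error is $O_\prec(T^{-1/3})$. Lemma~\ref{le:spec} with $n_b=\lceil T^{1/3}\rceil$ gives $\|\widehat S-S\|_2\prec T^{-s/3}$. For $h=T^{-1/6}$, we then have $\omega(\widehat S,h)\asymp h^s$, outside an event whose probability decays faster than every power of $T$. Let $\hat s$ be the point nearest to $\log\omega(\widehat S,h)/\log h$ in a grid of $[s_0,s_1]$ with mesh $1/\log T$. Then $\hat s=s+O(1/\log T)$.

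Conditions~\eqref{eq:cond} and the function $\sigma$ involve $s$ only through $\ell^{2s}$, with $\ell\le T$. Changing $s$ by $O(1/\log T)$ multiplies this quantity and $T^{-\rb}$ by bounded factors. By a union bound over the grid, the preceding analysis applies to the algorithm tuned with $\hat s$.

Let $\eta'_{\beta'}$ be its output for $\beta'$ in a grid of $[1,\beta_1]$ that contains $1$ and has mesh $1/\log T$. Set $\varrho(\beta')=T^{-\rb(\hat s,\beta')}(\log T)^C$, which decreases with $\beta'$. The classes $\cG_{\beta'}$ are nested up to constants. For large $C$, every grid point $\beta'\le\beta$ thus satisfies $\|\eta'_{\beta'}-\gamma'\|_\infty\le\varrho(\beta')$, outside an event of the same kind. Select the largest $\beta'$ such that
\[
\|\eta'_{\beta'}-\eta'_{\beta''}\|_\infty\le2\varrho(\beta'')\quad\text{for all grid points }\beta''\le\beta' .
\]
The largest grid point $\beta^-\le\beta$ passes this test. The selected estimator therefore has error at most $3\varrho(\beta^-)\prec T^{-\rb(s,\beta)}$, and it is bounded. \hfill$\blacksquare$

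\section{Lower bounds}
\label{ap:lower}
Fix a smooth function $\phi_0$ supported in $(-1/2,1/2)$, with $\phi_0(0)=0$ and $\phi_0'(0)=1$. For $1\le H\le T$ and small $\theta>0$, let $(\gamma_u)_{u\in\RR}$ be the flow of the vector field
\[
\delta(t)=\theta H\phi_0\big((t-T/2)/H\big).
\]
Then $\gamma_0(t)=t$ and $\gamma_1'(T/2)=e^\theta$. By rescaling, the $n$th derivative of $\gamma_1'-1$ is $O(\theta H^{-n})$. If $\theta\le c(H/T)^\beta$ with $c$ small, the pairs $(1,\gamma_0)$, $(1,\gamma_1)$ and $((\gamma_1')^{-1/2},\gamma_1)$ belong to $\cG_\beta$. By Le Cam's two-point argument~\cite{Tsybakov}, the risk is $\gtrsim\theta$ as soon as there are laws with warpings $\gamma_0$ and $\gamma_1$, possibly mixed over $S$, at total variation distance at most $1/2$.

\subsection{Known spectrum}
Compare $(1,\gamma_0)$ and $((\gamma_1')^{-1/2},\gamma_1)$. In both cases $b=1$. The covariance kernels agree unless $t$ or $t'$ lies within $H/2$ of $T/2$. For each such $t$, apply Lemma~\ref{le:lags}(iii) to $\phi(v)=\gamma_1(t+v)-\gamma_1(t)$. By (G4), the Kullback-Leibler divergence is
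\[
\lesssim H\theta^2\min\{H,1/\theta\}^{2-2s}=\min\{H^{3-2s}\theta^2,\ H\theta^{2s}\}.
\]
With $H=T^{1-\rk/\beta}$ and $\theta=cT^{-\rk}$, this is $O(c^{2s})$. Pinsker's inequality gives the lower bound in Theorem~\ref{th:main}(a). The same bound holds for an unknown spectrum, which settles (b) for $s=1$. From now on $s<1$, and we prove the bound with exponent $r_*$.

\subsection{A random spectrum}
Let $\varphi$ be Meyer's wavelet~\cite{Meyer}. It is a real Schwartz function, $\check\varphi$ is supported in $1/3\le|v|\le4/3$, and the functions $2^{j/2}\varphi(2^j\cdot-i)$ are orthonormal. Fix a compact interval $I_0\subset(\nu_1,\nu_2)$ of positive length. Fix also a smooth function $0\le\chi\le1$, supported in $(\nu_1,\nu_2)$ and equal to $1$ near $I_0$. With independent uniform signs $\epsilon_{ji}$, $j\ge0$, put
\[
u_j(\nu)=2^{-js}\sum_{i:\,2^{-j}i\in I_0}\epsilon_{ji}\,\varphi(2^j\nu-i),\qquad F_0=\sum_{2^j\le6T}u_j,\qquad F_1=\sum_{2^j>6T}u_j .
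\]
We have $\|u_j\|_\infty\lesssim2^{-js}$. Choose a constant $c_0>0$ such that always $c_0|F_0|\le1/8$. Define even functions by setting, for $\nu>0$,
\[
q=\chi\,(1/4+c_0F_0),\qquad S_0=\frac q{1-q},\qquad S=S_0+\chi F_1 .
\]

\emph{All these spectra belong to $\cS_s$ for large $\Lambda$.} They are bounded. They are nonnegative because $S_0\ge\chi/8$ and $|F_1|\lesssim T^{-s}$. The bounds $\|u_j\|_2\lesssim2^{-js}$ and $\|u_j'\|_2\lesssim2^{j(1-s)}$ give
\[
\omega(F_0,h)\lesssim\min\{h^s,hT^{1-s}\},\qquad\omega(F_1,h)\lesssim\min\{h^s,T^{-s}\}.
\]
Suppose that a large level $j$ occurs in $F\in\{F_0,F_1\}$. Bessel's inequality and Lemma~\ref{le:lags}(i) give
\[
2^{-2js}\lesssim\int_{|v|\ge2^j/3}|\check F|^2\lesssim\omega(F,2^{-j})^2 .
\]
By the decay of $\varphi$, $(1-\chi)F$ and its derivative are bounded in $L^2$. So multiplying $F$ by $\chi$ changes its modulus by $O(h)$. Also, $q\mapsto q/(1-q)$ is bi-Lipschitz on $[0,3/8]$. It follows that $\omega(S,h)\lesssim h^s$. The reverse inequality is provided by $S_0$ for $C/T\le h\le1/C$, and by $\chi F_1$ for $h\le1/(CT)$, where $C$ is a large constant. The remaining values of $h$ follow by monotonicity of $\omega$.

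\subsection{Reduction to a periodic signal}
Let $T'=T\log^3T$, and let $\omega_k=k/T'$, $k\in\ZZ$, be the corresponding Fourier frequencies. We claim that for every $n$, uniformly in the signs and in $|v|\le T$,
\begin{equation}
\label{eq:poisson}
\check S(v)=\frac1{T'}\sum_kS_0(\omega_k)e^{2\ii\pi\omega_kv}+O(T^{-n}).
\end{equation}
First, $\check F_1$ vanishes on $|v|<2T$ and $\check\chi$ is a Schwartz function. So $\chi F_1$ contributes $O(T^{-n})$. Next, write $S_0=\sum_{i\ge1}q^i$. The terms with $i>\log^2T$ contribute $O(T^{-n})$ to both sides. For the other terms, $(1/4+c_0F_0)^i$ is bounded by $1$, and its inverse Fourier transform is supported in $|v|\le8T\log^2T$. The $n$th derivative of $\chi^i$ is $O(i^n)$. Hence the inverse Fourier transform of $q^i$ decays faster than every power of $|v|$ on $|v|\ge T'/2$. Poisson's summation formula gives~\eqref{eq:poisson}.

By (G4), we may replace $X$ by the $T'$-periodic process whose covariance is the sum in~\eqref{eq:poisson}. For $a=1$ and either warping, the total variation cost decays faster than every power of $T$. We may also reveal a whole noisy period to the observer, since this can only help.

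Let $z_k$ be the coordinates of the observation in the basis $T'^{-1/2}e^{2\ii\pi\omega_kt}$, so that $z_{-k}=\overline{z_k}$. Under $\gamma_0$ and given the signs, the $z_k$, $k\ge0$, are independent. The variable $z_0$ is standard normal, and for $k\ge1$, $z_k$ is circular Gaussian with variance $1/(1-q(\omega_k))$. The mixed law has the following density with respect to white noise:
\[
\mathcal L(z)=\EE_\epsilon\prod_{k\ge1}\big(1-q(\omega_k)\big)e^{q(\omega_k)|z_k|^2}.
\]
Only finitely many factors differ from $1$. In what follows, $\EE$ refers to this mixed model. Put
\[
\hat\epsilon_{ji}=\EE\{\epsilon_{ji}\,|\,z\},\qquad\psi_k=\EE\{q(\omega_k)\,|\,z\}.
\]
Let $\pi_\pm$ be the densities of $z$ given $\epsilon_{ji}=\pm1$ and all the other signs. Then $\int(\pi_+-\pi_-)^2/(2(\pi_++\pi_-))\le\int(\sqrt{\pi_+}-\sqrt{\pi_-})^2$, which is at most their Kullback-Leibler divergence. By Jensen's inequality, for $2^j\le6T$,
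\begin{equation}
\label{eq:post}
\EE\hat\epsilon_{ji}^2\le\EE\int\frac{(\pi_+-\pi_-)^2}{2(\pi_++\pi_-)}\lesssim2^{-2js}\sum_k\varphi(2^j\omega_k-i)^2\lesssim T'2^{-j(2s+1)}.
\end{equation}

\subsection{Fisher information of the mixture}
The operators $\mathscr D_{\gamma_u}$ form a unitary group on the circle, with generator $\Xi=\delta\,\partial_t+\delta'/2$. In the Fourier basis,
\[
\Xi_{kl}=\ii\pi(\omega_k+\omega_l)\,\delta_{k-l},\qquad\delta_n=\frac1{T'}\int\delta(t)e^{-2\ii\pi\omega_nt}\dd t .
\]
White noise is invariant under this group (see also \cite[Lemma~1]{OT}). The mixed law with warping $\gamma_u$ and $a=1$ therefore has density $\mathcal L(\mathscr D_{\gamma_{-u}}z)$. Differentiate in $u$, integrate over $[0,1]$, and use the invariance again. This shows that the total variation distance between the laws at $u=0$ and $u=1$ is at most $\frac12\EE|Z|$, where $-Z$ is the score at $u=0$:
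\[
Z=\sum_{k,l}\psi_k\,\overline{z_k}\,\Xi_{kl}\,z_l=\frac12\sum_{k,l}(\psi_k-\psi_l)\,\overline{z_k}\,\Xi_{kl}\,z_l .
\]
The second equality holds because $\psi_{-k}=\psi_k$, and the substitution $(k,l)\mapsto(-l,-k)$ changes the sign of $\overline{z_k}\,\Xi_{kl}z_l$.

The $\psi_k$ depend only on the moduli $|z_l|$. Given these moduli, the phases of $z_1,z_2,\dots$ and the sign of $z_0$ are independent and uniform. The terms with $|k|=|l|$ vanish. The other terms are conditionally orthogonal, except that those indexed by $(k,l)$ and $(-l,-k)$ coincide. Hence
\begin{equation}
\label{eq:fisher}
\EE Z^2=\frac12\sum_{k,l}|\Xi_{kl}|^2\ \EE\big\{(\psi_k-\psi_l)^2|z_k|^2|z_l|^2\big\}.
\end{equation}
In a nonzero term, one of $\omega_k,\omega_l$ lies in the band, so $|\omega_k+\omega_l|\lesssim1+|\omega_{k-l}|$. The sum of $|\Xi_{kl}|^2$ over these terms is polynomial in $T$. By the Gaussian tails, we may replace $|z_k|^2|z_l|^2$ by $\log^4T$ in an upper bound, with a total error smaller than every power of $1/T$. Thus
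\begin{equation}
\label{eq:fisher2}
\EE Z^2\prec\sum_n|\delta_n|^2(1+\omega_n^2)\ \EE\sum_k(\psi_{k+n}-\psi_k)^2+T^{-1}.
\end{equation}

The sequence $\psi_k$ is obtained from $q(\omega_k)$ by replacing each $\epsilon_{ji}$ by $\hat\epsilon_{ji}$. Fix a level $\ell=2^j\le6T$. Let $d_{ki}$ be the increment between $\omega_k$ and $\omega_{k+n}$ of $\nu\mapsto\chi(|\nu|)\varphi(2^j|\nu|-i)$, and put $y=\min\{1,\ell|\omega_n|\}$. Then
\[
\sum_i|d_{ki}|\lesssim y,\qquad\sum_k|d_{ki}|\lesssim yT'/\ell .
\]
There are $O(\ell)$ indices $i$. The Cauchy-Schwarz inequality and~\eqref{eq:post} give
\[
\EE\sum_k\Big(\ell^{-s}\sum_i\hat\epsilon_{ji}d_{ki}\Big)^2\lesssim T'y^2\ell^{-2s}\min\{1,T'\ell^{-2s-1}\}.
\]
The deterministic term $\chi/4$ obeys the same bound with $\ell=1$. By Parseval's formula,
\[
T'\sum_n|\delta_n|^2(1+\omega_n^2)\min\{1,\ell^2\omega_n^2\}\lesssim\theta^2H\min\{H,\ell\}^2 .
\]
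Summing over the $O(\log T)$ levels in~\eqref{eq:fisher2}, we obtain
\[
\EE Z^2\prec\theta^2H\max_{\ell\ge1}\Big[\min\{H,\ell\}^2\,\ell^{-2s}\min\{1,T\ell^{-2s-1}\}\Big]+T^{-1}.
\]
The maximum is at most $L^{2-2s}$ if $s\ge1/4$, and at most $TH^{1-4s}$ if $s\le1/4$. Choose $H=T^{1-r_*/\beta}$. In both cases the bound becomes $\EE Z^2\prec\theta^2T^{2r_*}+T^{-1}$. With $\theta=T^{-r_*}(\log T)^{-C}$ and $C$ large, the total variation distance tends to zero, and $\theta\le c(H/T)^\beta$. This completes the proof of Theorem~\ref{th:main}. \hfill$\blacksquare$

\subsection{Lower bound in Theorem~\ref{th:spec}}
Use the same random spectrum, with $a=1$ and $\gamma=\gamma_0$. Any estimator $\widehat S$ may be assumed to take its values in $[0,\Lambda]$ and to vanish outside the band. The loss is then bounded, so we may work in the periodic model.

By~\eqref{eq:post}, there is a level with $2^j\doteq L$ at which $\EE\hat\epsilon_{ji}^2\le1/4$ for all $i$. Every guess of such a sign is wrong with probability at least $(1-\EE|\hat\epsilon_{ji}|)/2\ge1/4$. Since $\chi=1$ near $I_0$,
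\[
\big\langle q,\,2^{j/2}\varphi(2^j\cdot-i)\big\rangle=c_02^{-j(s+1/2)}\epsilon_{ji}+O(2^{-3j}).
\]
Guess the signs from the corresponding coefficients of $\hat q=\widehat S/(1+\widehat S)$. If a fraction $x$ of the guesses is wrong, Bessel's inequality gives $\|\hat q-q\|_2\gtrsim2^{-js}\sqrt x\ge2^{-js}x$. Hence $\EE\|\hat q-q\|_2\gtrsim2^{-js}\doteq L^{-s}$. Finally, $\|\hat q-q\|_2\le\|\widehat S-S\|_2+O(T^{-s})$, and $T^{-s}=o(2^{-js})$. \hfill$\blacksquare$

\end{document}
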